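\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Score}{Score}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Permutation-based Causal Inference with Interventions:\\ Consistency by Insertion Sort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
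A greedy search over permutations can recover a causal directed acyclic graph, up to interventional Markov equivalence, from observational and interventional data. Wang, Solus, Yang and Uhler proved this under faithfulness for their algorithm IGSP and for a score-based companion. Their argument rests on Chickering's proof of Meek's conjecture, a refinement of that proof, and an induction on $d$-connecting paths. In this paper, we give a short proof of both theorems that uses none of these. We sort the starting permutation by insertion, comparing nodes by ancestry in the true graph. At each exchange, a single moral graph shows that the minimal I-MAP either stays the same or changes by a legal move of IGSP. The graphical argument needs only textbook facts, and Meek's conjecture, with Chickering's bound on the number of steps, is a corollary of it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

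Causal relations among random variables are commonly modeled by a directed acyclic graph (DAG), and a basic task is to learn this graph from data. The conditional independence (CI) relations of an observational distribution determine the DAG only up to \emph{Markov equivalence}. Experiments that intervene on some of the variables, such as gene deletions, narrow this class down.

Wang, Solus, Yang and Uhler~\cite{WSYU17} gave two greedy algorithms that use both kinds of data, and showed that both find the correct class under the faithfulness assumption. The principal one is \emph{Interventional Greedy SP} (IGSP). It attaches a DAG to each ordering of the variables and passes between these DAGs by reversing \emph{$\I$-covered} arrows. The hard part of its analysis is to show that such reversals lead from every starting point to the true DAG. In~\cite{WSYU17} the required sequence is extracted from Chickering's proof of Meek's conjecture~\cite{C02}, which starts at the true DAG and adds arrows.

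The purpose of this paper is to construct the sequence directly, in the direction in which the algorithm travels. The rule is to find the first node of the ordering that is a true ancestor of an earlier node, and to move it one place to the left. The node that it passes is a sink of the relevant ancestral subgraph, and this one property makes the step legal.

Section~\ref{sec:related} describes earlier proofs and what we take from them. Section~\ref{sec:prelim} fixes notation and lists the graphical facts that we quote. Section~\ref{sec:results} states the algorithms and the theorems, Section~\ref{sec:evaluation} gives an example and compares the proofs, and Section~\ref{sec:discussion} concludes. Complete proofs are in the Appendix; the proof for IGSP consists of Appendices~\ref{app:sort} and~\ref{app:igsp}.

\section{Related Work}
\label{sec:related}

Consistency proofs for greedy structure learning go back to a conjecture of Meek~\cite{M97}: a DAG can be turned into any of its independence maps by adding arrows and reversing covered arrows. Ko\v{c}ka, Bouckaert and Studen\'y~\cite{KBS01} proved it for DAGs that differ in at most one adjacency, and Chickering~\cite{C02} proved it in general. Solus, Wang and Uhler~\cite{SWU21} adapted Chickering's construction to minimal I-MAPs to prove consistency of \emph{Greedy SP}, the observational algorithm on which IGSP is modeled. The analysis of \emph{GRaSP}~\cite{LAR22} also relies on Chickering's theorem. IGSP has been extended to general interventions~\cite{YKU18} and to unknown targets~\cite{SqWU20}. The proof in~\cite{SqWU20} is brief, but it is a reduction to the consistency of Greedy SP.

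The closest precedent for our construction is due to Matzkevich and Abramson~\cite{MA93}, as corrected by Pe\~na~\cite{Pe11a}. They sort a carefully chosen linear extension of a DAG into a prescribed order by adjacent exchanges, adding arrows so that each reversed arrow is covered; their Method~A is an insertion sort. This approach gives another proof of Meek's conjecture, which Pe\~na carried out for chain graphs by a case analysis of active routes~\cite{Pe11b}. The use of adjacent exchanges is therefore not new. Our contribution is the rule for sorting in the opposite direction, with no target order fixed in advance, together with its justification in Lemma~\ref{lem:key}.

The other ingredients are known in substance, and we prove them for completeness. Lemma~\ref{lem:local} is a form of the uniqueness of Markov boundaries~\cite{P88}; see~\cite{MUWY18} for the effect of adjacent exchanges on minimal I-MAPs. The analysis of $\I$-contradicting arrows in Appendix~\ref{app:igsp} follows the idea of~\cite[Theorem~D.2]{WSYU17}. Appendix~\ref{app:score} uses the local consistency of scores as in~\cite{C02}, and expresses score differences by partial correlations as in~\cite{NHM18,WSYU17}.

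\section{Preliminaries}
\label{sec:prelim}

{\bf DAG models.}
All DAGs have node set $[p]=\{1,\dots,p\}$. For a DAG $\F$, we write $|\F|$ for its number of arrows, $\Pa_\F(v)$ for the parents of $v$, and $\An_\F(W)$ for the ancestors of the nodes in $W$. Every node counts as its own ancestor. We write $B\perp_\F C\mid Z$ if $Z$ $d$-separates every node of $B$ from every node of $C$ in $\F$. If every $d$-separation of $\HH$ holds in $\F$, then $\HH$ is an \emph{independence map} of $\F$, written $\F\le\HH$. This is the case, for instance, when $\F$ is a subDAG of $\HH$. Two DAGs are \emph{Markov equivalent} if their $d$-separations agree or, equivalently, if their skeleta and immoralities agree~\cite{VP90}. An arrow $i\to j$ of $\F$ is \emph{covered} if $\Pa_\F(j)=\Pa_\F(i)\cup\{i\}$. The \emph{moral graph} of a DAG is formed by joining every two nodes with a common child and then forgetting directions.

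\medskip\noindent
{\bf Minimal I-MAPs.}
Let $\Pre_\pi(v)$ be the set of nodes before $v$ in a permutation $\pi$. We call $\pi$ a \emph{linear extension} of $\HH$ if $\Pa_\HH(v)\subseteq\Pre_\pi(v)$ for all $v$. In that case the parents of $v$ $d$-separate it in $\HH$ from its other predecessors. For any DAG $\F$ and any $\pi$, the \emph{minimal I-MAP} $\F_\pi$ is defined by
\[
u\to v\in\F_\pi
\quad\Longleftrightarrow\quad
u\in\Pre_\pi(v)\ \text{ and }\ u\not\perp_\F v\mid\Pre_\pi(v)\setminus\{u\}.
\]
We quote four standard facts.
\begin{itemize}
\item[(F1)] \emph{Moralization}~\cite[Proposition~3.25]{L96}. We have $u\not\perp_\F v\mid Z$ if and only if some path from $u$ to $v$ avoids $Z$ in the moral graph of the subDAG of $\F$ induced on $\An_\F(\{u,v\}\cup Z)$.
\item[(F2)] \emph{Graphoid rules}~\cite[Section~3.3]{P88}. For disjoint sets $\{v\},B,C,Z$, the following are equivalent:
\begin{itemize}
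\item[(i)] $v\perp_\F B\cup C\mid Z$;
\item[(ii)] $v\perp_\F B\mid Z\cup C$ and $v\perp_\F C\mid Z$;
\item[(iii)] $v\perp_\F B\mid Z\cup C$ and $v\perp_\F C\mid Z\cup B$.
\end{itemize}
\item[(F3)] For every permutation $\pi$ we have $\F\le\F_\pi$~\cite[Section~3.3]{P88}.
\item[(F4)] Reversing one covered arrow yields a Markov equivalent DAG~\cite[Lemma~1]{C95}.
\end{itemize}

\noindent
{\bf Interventions.}
The setting is that of~\cite{WSYU17}. Let $\G$ be the data-generating DAG, and let $\I=\{I_1,\dots,I_K\}$ be a list of known targets $I_k\subseteq[p]$ with $I_1=\emptyset$. For a DAG $\HH$, let $\HH^k$ be obtained by deleting all arrows that point into $I_k$. Experiment $k$ yields $n_k$ i.i.d.\ samples from a distribution $\PP^k$. The \emph{faithfulness assumption} is that, for every $k$, the CI relations of $\PP^k$ are exactly the $d$-separations of $\G^k$. Under it, $\G_\pi$ and $(\G^k)_\pi$ can be computed from the CI relations of $\PP^1$ and $\PP^k$. A DAG $\HH$ is \emph{$\I$-Markov equivalent} to $\G$ if it is Markov equivalent to $\G$ and each $\HH^k$ has the same skeleton as $\G^k$~\cite[Theorem~10]{HB12}. We put
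\[
\I_{i\setminus j}:=\{k : i\in I_k,\ j\notin I_k\}.
\]

\noindent
{\bf Greedy SP.}
A \emph{move} of Greedy SP~\cite{SWU21} reverses a covered arrow of $\G_\pi$, takes a linear extension $\tau$ of the resulting DAG, and passes to $\G_\tau$. Both algorithms below search along moves of this kind. As in~\cite{WSYU17}, the searches have no depth limit.

\section{Consistency of the Two Algorithms}
\label{sec:results}

The algorithms, the two definitions, and Theorems~\ref{thm:score} and~\ref{thm:igsp} are due to~\cite{WSYU17}, and we keep the numbering of that paper.

The first algorithm scores DAGs as linear Gaussian structural equation models. For this algorithm only, the $\PP^k$ are accordingly nondegenerate Gaussian distributions, as is implicit in the score and its analysis in~\cite{WSYU17}. Let $\ell_k(\F)$ be the maximized log-likelihood per sample of the $k$th data set in the Gaussian model of $\F$. Put
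\[
\lambda_k:=\frac{\log n_k}{n_k},\qquad
s_k(\F):=\ell_k(\F)-\lambda_k|\F|,\qquad
\Score(\HH):=\sum_{k=1}^K s_k(\HH^k).
\]
Let $\widehat\G_\pi$ maximize $\Score$ among the DAGs with linear extension $\pi$. Algorithm~\ref{alg:score} makes its moves with the graphs $\widehat\G_\pi$ in place of the $\G_\pi$.

\begin{algorithm}[ht]
\caption{Score-based search with slack~\cite{WSYU17}}
\label{alg:score}
\KwIn{The samples, the targets $\I$, a permutation $\pi$, and a slack $\delta_n>\sum_k\lambda_k$.}
Search depth-first from $\widehat\G_\pi$, along moves that each change the score by more than $-\delta_n$, for some $\widehat\G_\tau$ with $\Score(\widehat\G_\tau)>\Score(\widehat\G_\pi)$\;
If there is one, replace $\pi$ by $\tau$ and go to step 1. Otherwise return $\pi$ and $\widehat\G_\pi$\;
\end{algorithm}

\begin{theorem}
\label{thm:score}
Under the faithfulness assumption, almost surely the following holds once all $n_k$ are large enough. For every starting permutation and every $\delta_n>\sum_k\lambda_k$, Algorithm~\ref{alg:score} returns a DAG that is $\I$-Markov equivalent to $\G$.
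\end{theorem}

The second algorithm, IGSP, is nonparametric. It minimizes the number of arrows, and it uses the experiments to restrict the moves and to break ties.

\begin{definition}
A covered arrow $i\to j$ of $\G_\pi$ is \emph{$\I$-covered} if it is absent from $(\G^k)_\pi$ for every $k\in\I_{i\setminus j}$. A move that reverses such an arrow is an \emph{$\I$-covered move}.
\end{definition}

\begin{definition}
\label{def:contra}
An arrow $i\to j$ of $\G_\pi$ is \emph{$\I$-contradicting} if
\begin{itemize}
\item[(a)] at least one of $\I_{i\setminus j}$ and $\I_{j\setminus i}$ is nonempty;
\item[(b)] $i$ and $j$ are marginally independent in $\PP^k$ for every $k\in\I_{i\setminus j}$; and
\item[(c)] $\I_{j\setminus i}$ is empty, or $i$ and $j$ are marginally dependent in $\PP^k$ for some $k\in\I_{j\setminus i}$.
\end{itemize}
\end{definition}

\begin{algorithm}[ht]
\caption{IGSP~\cite{WSYU17}}
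\label{alg:igsp}
\KwIn{The CI relations of $\PP^1,\dots,\PP^K$, the targets $\I$, and a permutation $\pi$.}
Search depth-first from $\G_\pi$ along $\I$-covered moves, trying $\I$-contradicting arrows first, for some $\G_\tau$ with $|\G_\tau|<|\G_\pi|$\;
If there is one, replace $\pi$ by $\tau$ and go to step 1\;
Otherwise, among the reachable minimal I-MAPs with $|\G_\pi|$ arrows (including $\G_\pi$), return one with the fewest $\I$-contradicting arrows\;
\end{algorithm}

\begin{theorem}
\label{thm:igsp}
Under the faithfulness assumption, and for every starting permutation, Algorithm~\ref{alg:igsp} returns a DAG that is $\I$-Markov equivalent to $\G$. If the CI relations are decided by consistent tests, this holds with probability tending to one as all $n_k\to\infty$.
\end{theorem}

We deduce both theorems from a statement about graphs. Its first assertion is~\cite[Theorem~D.1]{WSYU17}, and it carries the main difficulty.

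\begin{theorem}
\label{thm:sort}
For every DAG $\G$, every list of targets $\I$ and every permutation $\pi$, some sequence of $\I$-covered moves leads from $\G_\pi$ to $\G$. It can be chosen so that its moves reverse distinct arrows of $\G_\pi$, none of which is an arrow of $\G$.
\end{theorem}

The proof is in Appendix~\ref{app:sort}. Since it does not use Meek's conjecture, it also gives a new proof of that conjecture, in the quantitative form of~\cite[Theorem~4]{C02}.

\begin{corollary}
\label{cor:meek}
Let $\G\le\HH$ be DAGs. Suppose that $r$ arrows of $\HH$ appear reversed in $\G$, and that $m$ arrows of $\HH$ join nodes that are not adjacent in $\G$. Then $\G$ can be turned into $\HH$ by at most $r+2m$ arrow additions and covered arrow reversals, in such a way that every intermediate graph is a DAG $\G'$ with $\G'\le\HH$.
\end{corollary}

\section{Evaluation}
\label{sec:evaluation}

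\subsection{An Example}

Let $\G$ be $1\to3\leftarrow5\to4\leftarrow2$ and start from $\pi=12345$. The first node that is an ancestor of an earlier node is $5$. Our rule moves it past $4$ and then past $3$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Permutation & Parents of $3$ & Parents of $4$ & Parents of $5$ & Arrow reversed next\\
\midrule
$12345$ & $1$ & $1,2,3$ & $1,2,3,4$ & $4\to5$\\
$12354$ & $1$ & $2,5$ & $1,3$ & $3\to5$\\
$12534$ & $1,5$ & $2,5$ & none & none\\
\bottomrule
\end{tabular}
\end{center}
Nodes $1$ and $2$ have no parents in these minimal I-MAPs. Both reversed arrows are covered, and the last row is $\G$.

It matters that nodes are compared by ancestry. The permutation $12543$ is also a linear extension of $\G$, but insertion sort toward this fixed order would begin by exchanging $3$ and $4$. The arrow $3\to4$ is not covered in $\G_\pi$, so that step would be illegal.

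\subsection{Comparison with the Original Proof}

The proof in~\cite{WSYU17} reaches the true DAG in three stages. The first is the correctness of Chickering's APPLY-EDGE-OPERATION algorithm~\cite{C02}. The second arranges the output of that algorithm one sink at a time and converts it into a sequence of minimal I-MAPs~\cite{SWU21}. The third follows the $d$-connecting paths of $\G$ along this sequence, using the particular choices that Chickering's algorithm makes, to show that the reversed arrows are $\I$-covered~\cite[Lemmas~C.1 and~C.2]{WSYU17}.

Appendix~\ref{app:sort} replaces all three stages. It never adds an arrow, and its only invariant is that an initial segment of the permutation is sorted. The interventional condition follows from the same observation as coveredness: a sink of an ancestral subgraph becomes isolated there when it is intervened on.

\section{Discussion}
\label{sec:discussion}

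We have proved both consistency theorems of~\cite{WSYU17}, and Meek's conjecture with them, by sorting a permutation according to ancestry in the true DAG. The sorting rule refers to the unknown graph. It shows that a route of at most $|\G_\pi|$ moves exists, but it does not bound the time that a search needs to find one. Like the original theorems, our results assume that there are no latent confounders. It would be interesting to know whether a similar sorting argument applies to searches over ancestral graphs, where confounders are allowed.

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:sort}}
\label{app:sort}

The first lemma lets us pass between permutations and graphs.

\begin{lemma}
\label{lem:local}
Let $\F$ and $\HH$ be DAGs, and let $\tau$ be a linear extension of $\HH$. Suppose that
\begin{equation}
\label{eq:ordered}
v\perp_\F\Pre_\tau(v)\setminus\Pa_\HH(v)\mid\Pa_\HH(v)\qquad\text{for all }v,
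\end{equation}
as is the case whenever $\F\le\HH$. Then $\F_\tau$ consists of those arrows $u\to v$ of $\HH$ for which $u\not\perp_\F v\mid\Pa_\HH(v)\setminus\{u\}$.
\end{lemma}

\begin{proof}
Fix $v$, and put $U=\Pa_\HH(v)$ and $R=\Pre_\tau(v)\setminus U$, so that $v\perp_\F R\mid U$. If $u\in R$, then (i)$\Rightarrow$(iii) in (F2) gives $v\perp_\F u\mid\Pre_\tau(v)\setminus\{u\}$. If $u\in U$, apply (ii)$\Leftrightarrow$(iii) with $B=R$, $C=\{u\}$ and $Z=U\setminus\{u\}$. It shows that $v\perp_\F u\mid\Pre_\tau(v)\setminus\{u\}$ if and only if $v\perp_\F u\mid U\setminus\{u\}$.
\end{proof}

Together with (F3) and (F4), the lemma has three immediate consequences.
\begin{itemize}
\item[(C1)] A move is a covered reversal followed by zero or more deletions, and its result does not depend on the linear extension chosen. (Take $\F=\G$, and let $\HH$ be the DAG after the reversal.)
\item[(C2)] A covered arrow $i\to j$ of $\G_\pi$ is $\I$-covered if and only if $i\perp_{\G^k}j\mid\Pa_{\G_\pi}(i)$ for all $k\in\I_{i\setminus j}$. In particular, this property depends on $\pi$ only through $\G_\pi$. (Take $\F=\G^k$ and $\HH=\G_\pi$, noting that $\G^k\le\G\le\G_\pi$.)
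\item[(C3)] If $\tau$ is a linear extension of $\G$, then $\G_\tau=\G$. (Take $\F=\HH=\G$; adjacent nodes are never $d$-separated.)
\end{itemize}

Call an entry of a permutation \emph{late} if it is an ancestor in $\G$ of some earlier entry. A permutation with no late entry is a linear extension of $\G$.

\begin{lemma}
\label{lem:key}
Let $j$ be the first late entry of $\pi$, and let $i$ be the entry just before it. Then $i$ is not an ancestor of $j$ in $\G$. If $i\to j$ is an arrow of $\G_\pi$, then it is $\I$-covered.
\end{lemma}

\begin{proof}
Put $S=\Pre_\pi(i)$ and $A=\An_\G(S\cup\{i\})$. Since $j$ is late, $j\in A$, and hence also $A=\An_\G(S\cup\{i,j\})$. In $\G$, \emph{the node $i$ has no child in $A$}. Indeed, such a child would be an ancestor of $i$, which gives a cycle, or of a node in $S$, which makes $i$ late. In particular, $i$ is not an ancestor of $j$.

Let $M$ be the moral graph of the subDAG of $\G$ induced on $A$. The neighbors of $i$ in $M$ are its parents in $\G$, and these are pairwise adjacent in $M$. So $i$ can be dropped from the interior of any path in $M$. For $a\in S$, (F1) now gives
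\begin{align*}
i\to j\in\G_\pi&\iff M\text{ has a path from $i$ to $j$ that avoids }S,\\
a\to i\in\G_\pi&\iff M\text{ has a path from $a$ to $i$ that avoids }S\setminus\{a\},\\
a\to j\in\G_\pi&\iff M\text{ has a path from $a$ to $j$ that avoids }S\setminus\{a\}.
\end{align*}
In the last line (F1) also requires the path to avoid $i$, which we have just seen is no restriction. Suppose that $i\to j\in\G_\pi$. Appending the path from the first line, in one direction or the other, shows that the conditions in the other two lines are equivalent. Thus $i\to j$ is covered.

Finally, let $k\in\I_{i\setminus j}$. In $\G^k$ the node $i$ has no parent, and it still has no child in $A$. It is therefore isolated in the moral graph of the subDAG of $\G^k$ induced on $\An_{\G^k}(S\cup\{i,j\})\subseteq A$. By (F1) we get $i\perp_{\G^k}j\mid S$, that is, $i\to j\notin(\G^k)_\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
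We sort $\pi$ in rounds $t=2,\dots,p$. In round $t$, take the entry $j$ in position $t$ and exchange it with its left neighbor for as long as $j$ is late. Suppose that none of the first $t-1$ entries is late when the round begins, which is true for $t=2$. Then $j$ is the first late entry before each of its exchanges. By Lemma~\ref{lem:key} it passes none of its ancestors, so no entry becomes late. Hence none of the first $t$ entries is late when the round ends. After round $p$ we have a linear extension of $\G$, whose minimal I-MAP is $\G$ by (C3).

Consider one exchange, from $\sigma=\cdots ij\cdots$ to $\tau=\cdots ji\cdots$. If $i\to j\notin\G_\sigma$, then $\sigma$ and $\tau$ are both linear extensions of $\G_\sigma$. Lemma~\ref{lem:local}, with $\F=\G$ and $\HH=\G_\sigma$, gives the same description of $\G_\sigma$ and $\G_\tau$, so they are equal. If $i\to j\in\G_\sigma$, then this arrow is $\I$-covered by Lemma~\ref{lem:key}, and $\tau$ is a linear extension of the DAG obtained by reversing it. So the exchange is an $\I$-covered move. By (C1) and (C2), moves depend only on the graphs, and we obtain the desired sequence by omitting the exchanges of the first kind.

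No pair of nodes is exchanged twice, and by (C1) no move creates an adjacency. Hence the reversed arrows are distinct arrows of $\G_\pi$. None of them lies in $\G$, by the first assertion of Lemma~\ref{lem:key}.
\end{proof}

\section{Proof of Theorem~\ref{thm:igsp}}
\label{app:igsp}

Each search ranges over a finite set and each restart lowers the number of arrows, so the algorithm stops. Let $\mathcal R$ be the set of minimal I-MAPs reachable by $\I$-covered moves from the root of the last search. None of them has fewer arrows than the root. By (C1), the moves that reach them are therefore covered reversals with no deletions, and by (F4) all members of $\mathcal R$ are Markov equivalent. By Theorem~\ref{thm:sort}, $\G\in\mathcal R$.

It remains to examine the tie-break. Let $u\to v$ be an arrow of $\G$. For $k\in\I_{u\setminus v}$ the arrow survives in $\G^k$, so $u$ and $v$ are dependent in $\PP^k$. For $k\in\I_{v\setminus u}$ the node $v$ has no parents in $\G^k$ and $u$ is not its descendant, so $u$ and $v$ are independent in $\PP^k$.

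Now let $i\to j$ be an arrow of a member of $\mathcal R$, and suppose that it satisfies (a) in Definition~\ref{def:contra}. The nodes $i$ and $j$ are adjacent in $\G$. If $j\to i\in\G$, the previous paragraph shows that (b) and (c) hold. If $i\to j\in\G$, it shows that (b) fails when $\I_{i\setminus j}\ne\emptyset$ and that (c) fails when $\I_{j\setminus i}\neq\emptyset$. Thus, throughout $\mathcal R$, an arrow is $\I$-contradicting exactly when it appears reversed in $\G$ and some target contains just one of its endpoints.

In particular $\G$ has no $\I$-contradicting arrow, so the output $\HH\in\mathcal R$ has none either. Hence, if an edge is oriented differently in $\HH$ and $\G$, then each $I_k$ contains both of its endpoints or neither. It follows that $\HH^k$ and $\G^k$ have the same skeleton for every $k$, so $\HH$ is $\I$-Markov equivalent to $\G$.

There are only finitely many CI statements about $\PP^1,\dots,\PP^K$. Consistent tests therefore decide all of them correctly with probability tending to one, which gives the last assertion.
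\hfill$\square$

\section{Proof of Theorem~\ref{thm:score}}
\label{app:score}

Following~\cite{C02}, call a real function $f$ on DAGs \emph{locally consistent for $\F$} if it has the following property. Whenever adding an arrow $u\to v$ to a DAG $\HH$ yields a DAG, the addition strictly lowers $f$ if $u\perp_\F v\mid\Pa_\HH(v)$, and strictly raises $f$ otherwise.

\begin{lemma}
\label{lem:argmax}
If $f$ is locally consistent for $\F$, then $\F_\tau$ is the unique maximizer of $f$ among the DAGs with linear extension $\tau$.
\end{lemma}

\begin{proof}
Let $\HH$ be a maximizer. No addition that respects $\tau$ raises $f$, so $u\perp_\F v\mid\Pa_\HH(v)$ for all $v$ and all $u\in\Pre_\tau(v)\setminus\Pa_\HH(v)$. This is~\eqref{eq:ordered}. No deletion raises $f$, so $u\not\perp_\F v\mid\Pa_\HH(v)\setminus\{u\}$ for every arrow $u\to v$ of $\HH$. By Lemma~\ref{lem:local}, $\HH=\F_\tau$.
\end{proof}

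\begin{proof}[Proof of Theorem~\ref{thm:score}]
We first identify the graphs $\widehat\G_\tau$. Up to a constant, $\ell_k(\F)$ is $-\frac12$ times the sum of the logarithms of the residual variances obtained by regressing each node on its parents. Hence adding $u\to v$ to a DAG in which $v$ has parent set $U$ changes $s_k$ by
\[
g_k(u,v\mid U):=-\tfrac12\log(1-\hat\rho^{\,2})-\lambda_k,
\]
where $\hat\rho$ is the sample partial correlation of $u$ and $v$ given $U$ in the $k$th data set. This quantity is symmetric in $u$ and $v$, and it is at least $-\lambda_k$.

If $u\not\perp_{\G^k}v\mid U$, then the population partial correlation is nonzero by faithfulness, and $g_k$ converges almost surely to a positive constant. Otherwise the population partial correlation is zero. By the law of the iterated logarithm~\cite{HW41}, the mean of the first $n$ terms of an i.i.d.\ sequence with finite variance is almost surely within $O(\sqrt{\log\log n/n})$ of its expectation. Since $\hat\rho$ is a smooth function of the first and second sample moments near their limits, in this case $\hat\rho^{\,2}=O(\log\log n_k/n_k)=o(\lambda_k)$. Put $\Lambda=\sum_k\lambda_k$, which tends to zero. There are finitely many choices of $k,u,v,U$, so almost surely, once all $n_k$ are large,
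\begin{equation}
\label{eq:signs}
g_k(u,v\mid U)<0\ \text{ if }u\perp_{\G^k}v\mid U,
\qquad
g_k(u,v\mid U)>\Lambda\ \text{ otherwise.}
\end{equation}
The rest of the proof is deterministic and assumes~\eqref{eq:signs}.

By~\eqref{eq:signs}, each $s_k$ is locally consistent for $\G^k$. Adding $u\to v$ changes $\Score$ by the sum of $g_k(u,v\mid U)$ over those $k$ with $v\notin I_k$, and these include $k=1$. If $u\perp_\G v\mid U$, every term is negative, because $\G^k\le\G$. If not, the term with $k=1$ exceeds $\Lambda$ and the others sum to at least $-\Lambda$. So $\Score$ is locally consistent for $\G$, and Lemma~\ref{lem:argmax} gives $\widehat\G_\tau=\G_\tau$ for every $\tau$.

Next we show that the slack admits every $\I$-covered move. Let $\HH$ be obtained from $\G_\sigma$ by reversing an $\I$-covered arrow $i\to j$, let $\tau$ be a linear extension of $\HH$, and put $U=\Pa_{\G_\sigma}(i)$. Deleting $i\to j$ and then adding $j\to i$ gives
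\[
\Score(\HH)-\Score(\G_\sigma)
=\sum_{k\in\I_{j\setminus i}}g_k(i,j\mid U)-\sum_{k\in\I_{i\setminus j}}g_k(i,j\mid U)
\ \ge\ -\Lambda\ >\ -\delta_n,
\]
since the terms of the second sum are negative by (C2) and~\eqref{eq:signs}. Moreover $\Score(\G_\tau)\ge\Score(\HH)$, because $\G_\tau=\widehat\G_\tau$. By Theorem~\ref{thm:sort}, $\G$ is thus reachable from the root of every search of Algorithm~\ref{alg:score}.

Finally we compare scores. Fix $k$, and let $\F$ be any DAG, with linear extension $\pi$. Pass from $\F$ to $(\G^k)_\pi$, and from there to $\G^k$ by Theorem~\ref{thm:sort}, applied to the DAG $\G^k$ and the single target $\emptyset$. This route consists of two kinds of steps. A covered reversal preserves the Markov equivalence class, and it preserves $s_k$ by the symmetry of $g_k$. Replacing a DAG by $(\G^k)_\tau$, for one of its linear extensions $\tau$, either changes nothing or strictly raises $s_k$, by Lemma~\ref{lem:argmax}. So $s_k(\F)\le s_k(\G^k)$, with equality only if $\F$ is Markov equivalent to $\G^k$. Taking $\F=\HH^k$ and summing over $k$, we find that $\Score(\HH)<\Score(\G)$ for every DAG $\HH$ that is not $\I$-Markov equivalent to $\G$.

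Each restart strictly raises the score, so the algorithm stops. Since $\G$ is reachable from its output, the output scores at least as high as $\G$. It is therefore $\I$-Markov equivalent to $\G$.
\end{proof}

\section{Proof of Corollary~\ref{cor:meek}}

Let $\pi$ be a linear extension of $\HH$. By Lemma~\ref{lem:local}, $\G_\pi$ is a subDAG of $\HH$. Delete the other arrows of $\HH$, and then follow the sequence of Theorem~\ref{thm:sort} for the single target $\emptyset$. By (C1), this turns $\HH$ into $\G$ by deletions and covered reversals. Exactly $m$ arrows are deleted. The reversed arrows are distinct arrows of $\HH$ that do not lie in $\G$, so there are at most $r+m$ of them.

A covered arrow remains covered after it is reversed. Read backward, the sequence therefore turns $\G$ into $\HH$ through DAGs, by at most $r+2m$ additions and covered reversals. Each of these operations takes a DAG to one of its independence maps, so every intermediate DAG $\G'$ satisfies $\G'\le\HH$.
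\hfill$\square$

\end{document}
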